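# Quantum Lower Bounds for Fixed Points of Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of function evaluations needed to approximate, with absolute error $\varepsilon$, the fixed point of a contraction of the $n$-dimensional Euclidean unit ball. Let $q$ be the contraction factor and $\kappa=1/(1-q)$.

Simple iteration uses $O(\kappa\ln\frac1\varepsilon)$ evaluations, and the inscribed ellipsoid algorithm uses $O(n\ln\frac\kappa\varepsilon)$.

We prove lower bounds that hold even for bounded-error quantum algorithms, which may evaluate the function in superposition with any finite precision. We assume that $n\ge2$, $q\ge1/2$, and $\varepsilon$ is below an absolute constant, and we fix $0<\alpha\le1$. If $n\ge\kappa^{1+\alpha}$, the complexity is $\Theta(\kappa\ln\frac1\varepsilon)$, so simple iteration is optimal. If $\kappa\ge n^{1+\alpha}$, it is $\Omega(n\ln\frac\kappa\varepsilon/\ln n)$, so the inscribed ellipsoid algorithm is optimal to within a factor $O(\ln n)$. In the remaining cases the better of the two algorithms is optimal to within a factor $O(\ln^2n)$.

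**Key words:** Fixed points, inscribed ellipsoid algorithm, quantum query complexity, lower bounds.

## 1 Introduction

Two kinds of methods are available for fixed points of contractions. The cost of iterative methods is governed by the contraction factor, and the cost of ellipsoid methods by the dimension. We ask how much a quantum algorithm can gain over them.

We write $\|\cdot\|$ for the Euclidean norm, $B(c,r)$ for a closed ball, and $B^n$ for the unit ball of $R^n$. The class under study is

$$F_n(q)=\{f:B^n\to B^n\ :\ \|f(x)-f(y)\|\le q\|x-y\|\ \text{ for all }x,y\},\qquad \kappa=\frac1{1-q}.$$

An *$\varepsilon$-approximation* is a point within distance $\varepsilon$ of the fixed point $x^*$ of $f$.

Simple iteration (SI) finds one with $O(\kappa\ln\frac1\varepsilon)$ evaluations. Nemirovsky [12] showed that deterministic algorithms cannot do essentially better when $n$ exceeds this number.

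For moderate $n$, Huang and Sikorski [10] proved the bound $O(n^2(\ln\frac\kappa\varepsilon+\ln n))$ for the inscribed ellipsoid (IE) algorithm, and conjectured that it is optimal. Huang, Khachiyan and Sikorski [9] then reduced it to $O(n\ln\frac\kappa\varepsilon)$. The two algorithms together give the order

$$\Psi=\min\Big\{\kappa\ln\frac1\varepsilon,\ n\ln\frac\kappa\varepsilon\Big\},\tag{1.1}$$

and the question of optimality now concerns this quantity.

The closest lower bounds are recent, and they concern classical randomized algorithms.

- Diakonikolas, Guzmán and Martínez-Rubio [5] prove the bound $\Omega(n\ln\frac1\delta/\ln n)$ for reaching a residual $\|f(x)-x\|\le\delta$ when $f$ is nonexpansive. On the Euclidean ball they need $\delta=O(n^{-2-a})$ for some $a>0$. Their extension to contractions needs $1-q<\delta$. They also report a sharp bound attributed to a private communication of Khachiyan.
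- Obozov and Gasnikov [14] determine the complexity of smooth strongly convex minimization. Applied to gradient steps, their result gives the order $m\ln(1+\frac1{m\varepsilon})$ for our problem, where $m=\min\{n,\sqrt\kappa\}$.
- For linear systems with condition number $\kappa$, the bound $\Omega(\kappa\ln\frac1\varepsilon)$ is proved in [4, 15], in a dimension at least of the order of its square.

We let $\mathrm{comp}(n,q,\varepsilon)$ be the least $N$ such that some quantum algorithm with $N$ evaluations finds an $\varepsilon$-approximation with probability at least $2/3$, for every $f\in F_n(q)$. The model is defined in Section 2.1. Our result is the following.

**Theorem 1.1** *There are absolute constants $\varepsilon_0,c,C>0$, and for each $0<\alpha\le1$ a constant $c_\alpha>0$, such that the following hold for all $n\ge2$, $1/2\le q<1$ and $0<\varepsilon\le\varepsilon_0$.*

*(i) If $n\ge\kappa^{1+\alpha}$, then*
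$$c_\alpha\,\kappa\ln\frac1\varepsilon\ \le\ \mathrm{comp}(n,q,\varepsilon)\ \le\ C\kappa\ln\frac1\varepsilon .$$

*(ii) If $\kappa\ge n^{1+\alpha}$, then*
$$c_\alpha\,\frac{n}{\ln n}\ln\frac\kappa\varepsilon\ \le\ \mathrm{comp}(n,q,\varepsilon)\ \le\ Cn\ln\frac\kappa\varepsilon .$$

*(iii) In all cases, $\ c\,\Psi/\ln^2n\le\mathrm{comp}(n,q,\varepsilon)\le C\,\Psi$.*

The upper bounds are known; the lower bounds are our contribution. The dimension required in (i) is nearly linear in $\kappa$ and does not depend on $\varepsilon$. The loss in (ii) depends on neither $\varepsilon$ nor $q$. Compared with the classical bounds listed above, the coefficient of $\ln\frac1\varepsilon$ rises from $\sqrt\kappa$ to nearly $\min\{n,\kappa\}$ when $\kappa$ is well below $n^2$. We do not remove the factor $\ln n$ in (ii). For classical algorithms with $\kappa\ge n^2$ and small $\varepsilon$, the bound of [14] is sharper by that factor.

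Several ideas in the proof come from earlier work. Hard functions built on nested scales go back to Nemirovsky and Yudin [13] and are used in [14]. Random orthogonal matrices are the hard instances for one-sided linear solvers in [4]. Lemma 2.2 is a form of the polynomial method [1], close to the rank argument of Childs, Hung and Li [3] over finite fields. We also recall, without having been able to consult them, recent preprints of Childs and of Augustino et al. that extend rank arguments to real matrices and to convex optimization. We claim no novelty for that lemma. Section 4.1 iterates the hybrid argument of [2], which was applied to convex optimization in high dimension in [6].

Section 2 contains the model and the tools. Section 3 constructs the hard functions. Section 4 analyzes their complexity, proves Theorem 1.1, and lists open problems.

## 2 Preliminaries

### 2.1 Quantum algorithms

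We use a slight extension of the model of Heinrich [8]. An algorithm chooses a finite set of labels $\xi$ and a finite-dimensional work space. For each label it chooses a point $x_\xi$ in the domain of $f$, and a Borel map $y\mapsto W_\xi(y)$ into the unitary operators on the work space. One *evaluation* of $f$ is the operator

$$O_f=\sum_\xi|\xi\rangle\langle\xi|\otimes W_\xi(f(x_\xi)).$$

The algorithm forms the state

$$V_NO_fV_{N-1}\cdots V_1O_f\,\phi_0,\tag{2.1}$$

where the unit vector $\phi_0$ and the unitary operators $V_t$ do not depend on $f$. It measures this state in a fixed basis and outputs a point assigned to the outcome.

This covers bit and phase oracles, their inverses, and their controlled versions, with any finite precision. It also covers classical algorithms that use finitely many random bits and read finitely many bits of each value. Only evaluations are counted.

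### 2.2 Upper bounds with rounded values

The bounds in (1.1) remain valid in this model. We include the standard argument.

**Lemma 2.1** *For $\varepsilon\le1/4$ we have $\mathrm{comp}(n,q,\varepsilon)=O(\Psi)$.*

*Proof.* SI tolerates a rounding error of $\varepsilon/(2\kappa)$ per step, which gives the first bound.

For the second we use the centroid method, starting from $B^n$. Let $\delta=\varepsilon/\kappa$. At the current centroid $x$, round $r=x-f(x)$ to a vector $\tilde r$ from a finite grid, with error at most $\delta^2/128$. If $\|\tilde r\|\le\delta/2$, then $\|x-x^*\|\le\kappa\|r\|\le\varepsilon$ and we stop.

Otherwise $\|r\|\ge\delta/4$. The inequality $\|f(x)-x^*\|\le\|x-x^*\|$ gives $r^T(x-x^*)\ge\|r\|^2/2$, so $\tilde r^T(x-x^*)\ge\delta^2/64$. Since $\|\tilde r\|\le3$, the half space $\{y:\tilde r^T(x-y)\ge0\}$ contains $B(x^*,\delta^2/200)$. We keep this half space.

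Each cut multiplies the volume by at most $1-1/e$ [7], while a fixed ball of radius $\delta^2/400$ survives all cuts. Hence there are $O(n\ln\frac1\delta)$ steps. ∎

### 2.3 A determinant hiding lemma

We let $U=\mathrm{diag}(U_1,\dots,U_M)$ have independent $d\times d$ orthogonal blocks. Under the *law $+$*, each block is Haar distributed on the matrices of determinant $1$. Under the *law $-$*, each is Haar distributed on the matrices of determinant $-1$. We write $E_\pm$ and $\Pr_\pm$ accordingly.

A function of $U$ has *order $r$* if it is a finite sum of terms $\varphi(Ux_1,\dots,Ux_r)$. Here $\varphi$ is a bounded Borel function and the $x_i$ are fixed vectors, and both may vary from term to term.

**Lemma 2.2** *(a) Suppose that each value $f(x)$ is a Borel function of $x$ and of one product $Ux'$, where $x'$ depends only on $x$. Then the probability of each outcome after $N$ evaluations has order $2N$.*

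*(b) If $F$ has order $r<d$, then $E_+F=E_-F$.*

*Proof.* Each matrix entry of $O_f$ depends on one product. By (2.1), each amplitude has order $N$, and its squared modulus has order $2N$. This proves (a).

For (b), consider one term. The $i$-th blocks of $x_1,\dots,x_r$ lie in a hyperplane of $R^d$. Let $S_i$ be the reflection in that hyperplane. Multiplying $U$ on the right by $\mathrm{diag}(S_1,\dots,S_M)$ leaves the term unchanged and exchanges the two laws. ∎

### 2.4 Eigenvalues of random orthogonal matrices

We quote a consequence of the Weyl integration formula.

**Theorem 2.1** *(see [11, Chapter 3]) Let $d=2k$. Under the law $+$, the eigenvalues of a block are $k$ pairs $e^{\pm i\theta_j}$. Under the law $-$, they are $1$, $-1$ and $k-1$ such pairs. The angles $\theta_j$ form a determinantal point process on $[0,\pi]$, with respective kernels*

$$\Gamma_+(s,t)=\frac1\pi+\frac2\pi\sum_{j=1}^{k-1}\cos js\cos jt,\qquad \Gamma_-(s,t)=\frac2\pi\sum_{j=1}^{k-1}\sin js\sin jt .$$

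The one-point density is $\Gamma_\pm(s,s)$, and the two-point density is $\Gamma_\pm(s,s)\Gamma_\pm(t,t)-\Gamma_\pm(s,t)^2$. Therefore every bounded Borel function $\varphi\ge0$ satisfies

$$\mathrm{Var}\sum_j\varphi(\theta_j)\ \le\ E\sum_j\varphi(\theta_j)^2.\tag{2.2}$$

### 2.5 Radial maps

Let $\varphi:[0,\infty)\to[0,\infty)$ satisfy $\varphi(0)=0$. The *radial map* with center $c$ and profile $\varphi$ sends $c+tu$ to $c+\varphi(t)u$, for unit vectors $u$.

If $\varphi$ has Lipschitz constant $M$, then so does the radial map. This follows from $\varphi(t)\le Mt$ and the identity

$$\|\varphi(t)u-\varphi(t')u'\|^2=(\varphi(t)-\varphi(t'))^2+\varphi(t)\varphi(t')\|u-u'\|^2.$$

## 3 The Nested Contraction

We now build one contraction from many independent ones, each placed in a small ball around the fixed point of its predecessor. Throughout, $\varepsilon\le1/4$, and we fix parameters

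$$\frac14\le\lambda\le q^2,\qquad h=\frac1{1-\lambda},\qquad\rho=\lambda^2.\tag{3.1}$$

A *layer* is a random affine map $g:R^D\to R^D$, with $D<n$, that has Lipschitz constant at most $\rho$ and satisfies $g(0)=b$ for a fixed unit vector $b$. Its fixed point $z(g)$ obeys $\|z(g)-b\|\le\rho\|z(g)\|$, so

$$1/2\le\|z(g)\|\le h.\tag{3.2}$$

Let $T\ge1$ be an integer and $0<\eta\le1/2$. The layer is *$(T,\eta)$-hard* if every algorithm with fewer than $T$ evaluations of $g$ outputs a point within $\eta$ of $z(g)$ with probability at most

$$p=(400T)^{-4}.$$

The probability is taken over both $g$ and the measurement.

Given such a layer, we take an integer $K\ge1$ with

$$\Big(\frac{8h^2}{\eta}\Big)^K\le\frac1{12\varepsilon}\sqrt{\frac\kappa h}.\tag{3.3}$$

**Construction NC:**

**Step 0** Draw independent copies $g_1,\dots,g_K$ of the layer. Let $G_0\equiv0$, $z_0=0$, $r_0=1/2$ and $B_0=B(z_0,r_0)\subset R^D$. Carry out Steps 1 and 2 for $k=1,\dots,K$.

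**Step 1** (Scaling) Let

$$a_k=\frac{r_{k-1}}{8h},\qquad c_k=z_{k-1}-a_kb,\qquad \hat g_k(y)=c_k+a_k\,g_k\Big(\frac{y-c_k}{a_k}\Big).$$

The fixed point of $\hat g_k$ is $z_k=c_k+a_kz(g_k)$. Let $r_k=a_k\eta/h$ and $B_k=B(z_k,r_k)$.

**Step 2** (Insertion) Let $\Pi_k$ be the radial map with center $c_k$ and profile $\min\{t,(r_{k-1}/2-t)_+\}$. Let $\Phi_k$ be the radial map with center $z_k$ and profile $\min\{t,(t-r_k)_+/\lambda\}$. Define

$$G_k=\hat g_k\circ\Phi_k\circ\Pi_k\ \text{ on }B_{k-1},\qquad G_k=G_{k-1}\ \text{ elsewhere.}$$

**Step 3** (The hidden sign) Write points of $R^n$ as $(y,s)\in R^D\times R^{n-D}$, and fix a unit vector $v\in R^{n-D}$. With $\nu=\sqrt{(1-q^2)/(4h)}$, let

$$\chi(y)=\min\{2\varepsilon(1-q^2),\ \nu\,(r_K-\|y-z_K\|)_+\}.$$

For $\sigma=\pm1$, define on $B^n$

$$f^\sigma(y,s)=\mathrm{pr}\big(G_K(y),\ q^2s+\sigma\chi(y)v\big),$$

where pr is the metric projection onto $B^n$.

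We next establish the two properties of this construction that the analysis uses.

**Contractivity (Steps 2 and 3)**

**Lemma 3.1** *The balls $B_k$ are nested. The function $f^\sigma$ belongs to $F_n(q)$, and its fixed point is $(z_K,2\sigma\varepsilon v)$.*

*Proof.* We show by induction that $G_k$ has Lipschitz constant at most $\lambda$ and equals $z_k$ on $B_k$. This is clear for $k=0$.

The map $\Pi_k$ is nonexpansive. The map $\Phi_k$ has Lipschitz constant $1/\lambda$, and it fixes every point at distance at least $hr_k=a_k\eta$ from $z_k$. So $G_k$ has Lipschitz constant at most $\rho/\lambda=\lambda$ on $B_{k-1}$.

On the boundary of $B_{k-1}$ we have $\|y-c_k\|\ge r_{k-1}/2$, hence $\Pi_k(y)=c_k$. By (3.2), $\|c_k-z_k\|\ge a_k/2\ge a_k\eta$, hence $\Phi_k(c_k)=c_k$. Thus $G_k(y)=\hat g_k(c_k)=z_{k-1}=G_{k-1}(y)$. The two pieces agree on the boundary, so the Lipschitz bound holds on all of $R^D$.

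Again by (3.2), $\|z_k-c_k\|+r_k\le r_{k-1}/4$. So $B_k\subset B_{k-1}$, and $\Pi_k$ is the identity on $B_k$. Since $\Phi_k$ maps $B_k$ to $z_k$, the induction is complete.

Now take two points whose components differ by $Y$ and $S$ in norm. By the Cauchy–Schwarz inequality, the squared distance between their images is at most

$$\lambda^2Y^2+(q^2S+\nu Y)^2\ \le\ \Big(\lambda^2+\frac1{4h}\Big)Y^2+q^2S^2.$$

By (3.1), $\lambda^2+1/(4h)\le\lambda\le q^2$. Hence $f^\sigma\in F_n(q)$.

Finally, (3.3) gives $r_K=\frac12(\eta/(8h^2))^K\ge6\varepsilon\sqrt{h/\kappa}$. Since $1-q^2\le2/\kappa$, it follows that $\chi(z_K)=2\varepsilon(1-q^2)$. The point $(z_K,2\sigma\varepsilon v)$ lies in $B^n$, because $z_K\in B_0$, and it is fixed. ∎

**Access to later layers (Step 2)**

For $k\le K$, let $H_k$ be defined like $G_k$ but with $\Phi_k$ omitted. Put

$$f_k(y,s)=\mathrm{pr}(H_k(y),q^2s),\qquad Z_k=\{y\in B_{k-1}:\|\Pi_k(y)-z_k\|\le a_k\eta\},$$

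and $f_{K+1}=f^\sigma$. Both $f_k$ and $Z_k$ depend only on $g_1,\dots,g_k$, and

$$B_k\subset Z_k\subset B_{k-1}.$$

For $y\notin Z_k$ we have $H_k(y)=G_k(y)$ and $y\notin B_k$. Consequently

$$f_{k+1}(y,s)=f_k(y,s)\qquad\text{for }y\notin Z_k,\quad 1\le k\le K.\tag{3.4}$$

Suppose that $g_1,\dots,g_{k-1}$ are fixed. Then $B_{k-1}$, $c_k$ and $\Pi_k$ are known, and one evaluation of $f_k$ is one evaluation of $g_k$ in the sense of Section 2.1. Moreover, for $y\in Z_k$ the point $(\Pi_k(y)-c_k)/a_k$ is within $\eta$ of $z(g_k)$. So finding a point of $Z_k$ is at least as hard as approximating $z(g_k)$.

## 4 Complexity analysis

### 4.1 Cost of passing all the layers

We first show that the costs of the layers add up, however large $K$ is. A plain hybrid argument loses an error term at each layer, and so would restrict $K$. We use an expansion in which these errors multiply.

**Theorem 4.1** *If a $(T,\eta)$-hard layer exists and $K\ge1$ satisfies (3.3), then $\mathrm{comp}(n,q,\varepsilon)>KT/2$.*

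*Proof.* Consider an algorithm with $N\le KT/2$ evaluations. Let $\phi^\sigma$ be its final state on $f^\sigma$. Write $O_k=O_{f_k}$, and let $P_k$ be the projection onto the labels whose point $(y,s)$ has $y\in Z_k$. By (3.4) and the nesting of the sets $Z_k$,

$$O_{k+1}-O_k=(O_{k+1}-O_k)P_k,\qquad P_{k+1}=P_{k+1}P_k.\tag{4.1}$$

*The expansion.* For $1\le k\le j\le K+1$, define $A(k,k)=O_k$, and $A(k,j)=O_j-O_{j-1}$ if $j>k$. For every $k$ we have $\sum_{j\ge k}A(k,j)=O_{K+1}$. Therefore $\phi^\sigma$ is a sum over the sequences

$$1=k_0\le k_1\le\dots\le k_N\le K+1,$$

where the term of a sequence is (2.1) with the $t$-th evaluation replaced by $A(k_{t-1},k_t)$.

The terms with $k_N\le K$ do not depend on $\sigma$. We call their sum $\phi'$. Each remaining term is determined by the times

$$t_k=\min\{t:k_t>k\},\qquad 1\le t_1\le\dots\le t_K\le N.$$

The number of remaining terms is at most

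$$\binom{N+K}{K}\le\big(e(T/2+1)\big)^K\le(5T)^K.\tag{4.2}$$

*The size of one term.* Fix such a term and put $t_0=1$. For $k\ge1$, let $\phi_k$ be the vector obtained just before the $t_k$-th evaluation. The vector $P_k\phi_k$ depends only on $g_1,\dots,g_k$. Let $m_k=E\|P_k\phi_k\|^2$ and $m_0=1$. We claim that

$$m_k\le4m_{k-1},\qquad\text{and}\qquad m_k\le4p\,m_{k-1}\quad\text{if }t_k-t_{k-1}<T.\tag{4.3}$$

The vector $\phi_1$ is produced by $t_1-1$ evaluations of $f_1$. So for $k=1$ the claim follows from the hardness of $g_1$.

Let $k\ge2$, and condition on $g_1,\dots,g_{k-1}$. This fixes the vector $\zeta=P_{k-1}\phi_{k-1}$ and the unitary operator $O_{k-1}$.

If $t_k=t_{k-1}$, then $P_k\phi_k=P_k\zeta$ by (4.1). Hardness, applied to an algorithm with no evaluations, gives $E\|P_k\zeta\|^2\le p\|\zeta\|^2$.

If $t_k>t_{k-1}$, the operator at time $t_{k-1}$ is $O_k-O_{k-1}$. The operators at the following times, up to $t_k-1$, are $O_k$. By (4.1), $\phi_k$ is then a difference $\zeta'-\zeta''$, where each of $\zeta',\zeta''$ is obtained from $\zeta$ by an algorithm with at most $t_k-t_{k-1}$ evaluations of $g_k$. Both have norm $\|\zeta\|$. If $t_k-t_{k-1}<T$, hardness bounds each of $E\|P_k\zeta'\|^2$ and $E\|P_k\zeta''\|^2$ by $p\|\zeta\|^2$. This proves (4.3).

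Since $t_K\le KT/2$, at least $K/2$ of the differences $t_k-t_{k-1}$ are smaller than $T$. Thus $m_K\le4^Kp^{K/2}$. The operator at time $t_K$ is $O_{K+1}-O_K$, and all later operators are unitary. So the term has norm at most $2\|P_K\phi_K\|$, and its expected norm is at most $2\cdot2^Kp^{K/4}$.

*Conclusion.* Together with (4.2), this gives

$$E\|\phi^\sigma-\phi'\|\le2\,(10\,T\,p^{1/4})^K\le\frac1{20}.$$

Hence $E\|\phi^+-\phi^-\|\le1/10$. For some choice of the layers, the probability of any set of outcomes therefore differs by at most $1/5$ between $f^+$ and $f^-$.

By Lemma 3.1, the two fixed points are $4\varepsilon$ apart. A correct algorithm would produce a difference of at least $1/3$. ∎

### 4.2 Cost of one linear layer

The hard layers have the form $g(x)=b+\rho Ux$. We show that the norm of the fixed point distinguishes the two laws of $U$, which Lemma 2.2 forbids an algorithm with few evaluations to do.

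Let $d$ be even. A *group* is a matrix $U=\mathrm{diag}(U_1,\dots,U_L)$ together with the unit vector $b=L^{-1/2}(e_1,\dots,e_1)$. We put

$$w=\sqrt{1-\rho^2}\ \|(I-\rho U)^{-1}b\|.$$

**Lemma 4.1** *Consider either of the following choices.*

*(a) $u=d/h\ge1$, $\ L=\lceil10^5e^{10u}\rceil$, $\ \gamma=e^{-5u}/20$, $\ \beta=1/16$.*

*(b) $4\le d\le h$, $\ L=1$, $\ \gamma=1$, $\ \beta=5(d/h)^{1/3}$.*

*Then there is a number $\tau$ such that*

$$\Pr\nolimits_+(w<\tau-\gamma)\ge1-\beta,\qquad\Pr\nolimits_-(w>\tau+\gamma)\ge1-\beta.$$

*In case (a), these bounds remain true if $w\le3$ is added to both events.*

*Proof.* The variable $w^2$ is the average of $L$ independent copies of $\psi=e_1^TAe_1$, where

$$A=(1-\rho^2)(I-\rho U_1^T)^{-1}(I-\rho U_1)^{-1}.$$

Each eigenvalue $e^{i\theta}$ of $U_1$ gives $A$ the eigenvalue

$$Q(\theta)=\frac{1-\rho^2}{|1-\rho e^{i\theta}|^2}=1+2\sum_{l\ge1}\rho^l\cos l\theta .$$

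We have $0<Q\le2h$ and $Q(0)\ge h/2$.

Both laws are invariant under orthogonal conjugation. We may therefore replace $e_1$ by an independent, uniformly distributed unit vector. This gives

$$E\psi=\frac{E\,\mathrm{tr}A}{d},\qquad E\psi^2=\frac{E[(\mathrm{tr}A)^2+2\,\mathrm{tr}A^2]}{d(d+2)}\le\frac{3E(\mathrm{tr}A)^2}{d^2}.\tag{4.4}$$

With $k=d/2$, Theorem 2.1 gives the densities

$$\Gamma_+(\theta,\theta)=\frac1\pi\Big(k+\sum_{j=1}^{k-1}\cos2j\theta\Big),\qquad\Gamma_-(\theta,\theta)=\frac1\pi\Big(k-1-\sum_{j=1}^{k-1}\cos2j\theta\Big).$$

We integrate $2Q$ against them. Under the law $-$ we also add $Q(0)+Q(\pi)=2+4\sum_{j\ge1}\rho^{2j}$. The result is

$$E_+\psi=1+\frac2d\sum_{j=1}^{k-1}\rho^{2j}\le2,\qquad\Delta:=E_-\psi-E_+\psi=\frac{4\rho^d}{d(1-\rho^2)}.\tag{4.5}$$

*Case (a).* By (3.1), $h/4\le1/(1-\rho^2)\le h$ and $\ln(1/\rho)\le4/h$. So

$$e^{-5u}\le u^{-1}e^{-4u}\le\Delta\le4,$$

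and $E_\pm\psi\le6$. Inequality (2.2), with $\varphi=2Q$, gives $\mathrm{Var}(\mathrm{tr}A)\le4h\,E\,\mathrm{tr}A$. Then (4.4) yields $E_\pm\psi^2\le3(36+24)=180$.

By Chebyshev's inequality, $|w^2-E_\pm\psi|<\Delta/4$ except with probability $2880/(L\Delta^2)\le1/16$. On this event $w\le3$. The two resulting ranges of $w$ are separated by a gap of length at least

$$\frac{\Delta/2}{2\sqrt6}\ge\frac\Delta{10}\ge2\gamma.$$

We take $\tau$ to be the midpoint of the gap.

*Case (b).* Let $s=(h/d)^{1/3}\ge1$ and $\tau=2\sqrt s$. By (4.5), $\Pr_+(w\ge\sqrt s)\le2/s$.

Under the law $-$, the matrix $A$ has the eigenvalue $Q(0)$. So $\psi$ is stochastically at least $hX^2/2$, where $X$ is one coordinate of a uniform unit vector in $R^d$. The density of $X$ is at most $\sqrt d/2$. Hence

$$\Pr\nolimits_-(w\le3\sqrt s)\le\sqrt{18sd/h}\le5/s.$$

Since $\gamma\le\sqrt s$, the claim follows. ∎

One group already gives a lower bound, which we use when $\varepsilon$ is not very small.

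**Lemma 4.2** *In case (a), if $dL\le n$ and $\varepsilon\le\gamma/3$, then $\mathrm{comp}(n,q,\varepsilon)\ge d/2$.*

*Proof.* Let $x'$ be the first $dL$ coordinates of $x$, and define

$$f(x)=\mathrm{pr}\big(\rho Ux'+\tfrac13\sqrt{1-\rho^2}\,b,\ 0\big).$$

Then $f\in F_n(q)$. If $w\le3$, its fixed point has norm $w/3$.

By Lemma 4.1, the output of a correct algorithm has norm at least $\tau/3$ with probability at least $\frac23\cdot\frac{15}{16}=\frac58$ under the law $-$. Under the law $+$, this probability is at most $\frac38$. By Lemma 2.2, the algorithm makes at least $d/2$ evaluations. ∎

To reach the small probability required of a hard layer, we use several groups.

**Lemma 4.3** *In either case of Lemma 4.1, let $J$ be a positive integer with*

$$dLJ<n,\qquad2(4\beta)^{J/2}\le(200d)^{-4}.\tag{4.11}$$

*Then there is a $(d/2,\eta)$-hard layer with $\eta=\gamma/(2h\sqrt J)$.*

*Proof.* Let $U$ consist of $J$ independent groups. Put $b=(LJ)^{-1/2}(e_1,\dots,e_1)$, $g(x)=b+\rho Ux$ and $z=z(g)$. The layer is $g$ under the law $-$.

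Let $x^{(j)}$ be the part of $x$ in the $j$-th group, and define $w_j(x)=\sqrt{J(1-\rho^2)}\,\|x^{(j)}\|$. Each $w_j$ has Lipschitz constant at most $\sqrt J$, and the $w_j(z)$ are independent copies of $w$.

Take an algorithm with at most $d/2-1$ evaluations. We *accept* its output $x$ if

$$\|x-g(x)\|\le2\eta\quad\text{and}\quad w_j(x)\ge\tau\ \text{ for at least }J/2\text{ indices }j.$$

For each outcome this test depends on one further product $Ux$. So the acceptance probability has order $d-1$. By Lemma 2.2, its expectation is the same under both laws.

Acceptance implies $\|x-z\|\le2\eta h=\gamma/\sqrt J$. Hence it implies $w_j(z)\ge\tau-\gamma$ for at least $J/2$ indices. Under the law $+$, this has probability at most $2^J\beta^{J/2}=(4\beta)^{J/2}$.

On the other hand, an output with $\|x-z\|\le\eta$ is accepted unless $w_j(z)\le\tau+\gamma$ for at least $J/2$ indices. Under the law $-$, that exception also has probability at most $(4\beta)^{J/2}$. Therefore

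$$\Pr\nolimits_-(\|x-z\|\le\eta)\le2(4\beta)^{J/2}\le(200d)^{-4}.\qquad∎$$

In case (a), the second condition of Lemma 4.3 holds with

$$J=\lceil1+4\log_2(200d)\rceil.\tag{4.6}$$

In both cases, the ratio that appears in (3.3) is

$$8h^2/\eta=16h^3\sqrt J/\gamma.\tag{4.7}$$

### 4.3 Total cost

We now prove Theorem 1.1. The upper bounds are Lemma 2.1. We write comp for $\mathrm{comp}(n,q,\varepsilon)$ and begin with two bounds that hold for all $n\ge2$, $q\ge1/2$ and $\varepsilon\le\varepsilon_0$:

$$\mathrm{comp}\ge c\ln\frac\kappa\varepsilon,\tag{4.8}$$

$$\mathrm{comp}\ge c\min\{n,\kappa\}.\tag{4.9}$$

For (4.8), take $\lambda=1/4$, $D=1$ and $g(x)=1+tx$, with $t$ uniform on $[0,1/16]$. The fixed point $1/(1-t)$ has density at most $16$. So this layer is $(1,\eta)$-hard with $\eta=400^{-4}/32$. If $\varepsilon_0$ is small enough, (3.3) holds with some $K\ge1$ of order $\ln\frac\kappa\varepsilon$, and Theorem 4.1 applies.

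For (4.9), let $L_0=\lceil10^5e^{10}\rceil$. Let $d=h$ be the largest even integer not exceeding $\min\{\kappa/2,n/L_0\}$. If $d\ge2$, then (3.1) holds, since $1-2/\kappa\le q^2$, and we apply Lemma 4.2 with $u=1$. Otherwise $\min\{n,\kappa\}$ is bounded, and (4.8) suffices.

**The case $n\ge\kappa^{1+\alpha}$**

By (4.8), we may assume that $\kappa$ is larger than a constant depending on $\alpha$. We take $\lambda=q^2$, so that $\kappa/2\le h\le\kappa$.

Suppose first that $X=\ln\frac1\varepsilon/\ln h\ge10$. Let $d$ be the least even integer with $d\ge(\alpha/20)h\ln h$. We use case (a), with $J$ from (4.6). Then

$$1\le u\le\frac\alpha{20}\ln h+2,\qquad dLJ=O(h^{1+\alpha/2}\ln^2h)<n,\qquad1/\gamma=O(h^{1/4}).$$

The ratio (4.7) is at most $h^4$. Hence (3.3) holds with $K=\lfloor(X-1)/4\rfloor\ge X/8$. Lemma 4.3 and Theorem 4.1 give

$$\mathrm{comp}\ge\frac{Kd}4\ge\frac{\alpha}{640}\,h\ln\frac1\varepsilon.$$

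Suppose next that $X<10$. Let $d$ be the least even integer with $d\ge h\max\{1,\frac\alpha{200}\ln\frac1\varepsilon\}$. Then

$$u\le\frac\alpha{200}\ln\frac1\varepsilon+3\le\frac\alpha{20}\ln h+3,$$

so $dL\le n$. Also $\gamma/3\ge e^{-15}\varepsilon^{1/40}/60\ge\varepsilon$, provided that $\varepsilon_0$ is a small enough absolute constant. Lemma 4.2 gives $\mathrm{comp}\ge d/2$. This proves (i).

**The case $\kappa\ge n^{1+\alpha}$**

By (4.8), we may assume that $n$ is larger than a constant depending on $\alpha$. Let $X=\ln\frac\kappa\varepsilon/\ln n$. If $X<18$, then (4.9) proves the claim. So let $X\ge18$, and use case (b) with

$$h=\frac{n^{1+\alpha}}2,\qquad J=\lceil30/\alpha\rceil,\qquad d=2\Big\lfloor\frac{n-1}{2J}\Big\rfloor.$$

Since $h\le\kappa/2$, condition (3.1) holds. We have $dJ<n$ and $\beta=O(n^{-\alpha/3})$. Thus $2(4\beta)^{J/2}$ is at most a constant depending on $\alpha$ times $n^{-5}$, and Lemma 4.3 applies.

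The ratio (4.7) is at most $n^7$. The right side of (3.3) is at least $\sqrt{\kappa/\varepsilon}\,/n^2=n^{X/2-2}$. So (3.3) holds with $K=\lfloor X/18\rfloor\ge X/36$. Theorem 4.1 gives

$$\mathrm{comp}\ge\frac{dX}{144}\ge c_\alpha\frac n{\ln n}\ln\frac\kappa\varepsilon.$$

This proves (ii).

**The general case**

We first show that

$$\mathrm{comp}\ge c\,\frac{m}{\ln n}\ln\frac1\varepsilon,\qquad m=\min\Big\{\kappa,\frac n{\ln n}\Big\}.\tag{4.10}$$

Let $d=h$ be the largest even integer not exceeding $c_1m$, where $c_1\le1/2$ is a small absolute constant. If $d<2$, then (4.8) suffices. If $\varepsilon>n^{-10}$, then (4.9) suffices.

Otherwise we use case (a) with $u=1$ and $J$ from (4.6). For small $c_1$ we have $dLJ<n$, and the ratio (4.7) is at most $n^4$. As above, (3.3) holds with some $K\ge\ln\frac1\varepsilon/(8\ln n)$. Lemma 4.3 and Theorem 4.1 give (4.10).

Part (iii) now follows in three ranges. For $\kappa\le n$ it follows from (4.10). For $\kappa\ge n^2$ it follows from (ii) with $\alpha=1$. For $n<\kappa<n^2$ we have $\Psi\le n\ln\frac1\varepsilon+2n\ln n$, and we combine (4.9) and (4.10). This completes the proof of Theorem 1.1. ∎

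### 4.4 Conclusions

Under the assumptions of Theorem 1.1, we draw the following conclusions.

1. For $n\ge\kappa^{1+\alpha}$, quantum algorithms improve on SI by at most a factor depending on $\alpha$. This holds however small $\varepsilon$ is.

2. For $\kappa\ge n^{1+\alpha}$, they improve on the IE bound of [9] by at most a factor $O(\ln n)$. Both terms, $n\ln\frac1\varepsilon$ and $n\ln\frac1{1-q}$, are needed up to this factor.

3. The bound carries over to the residual criterion. Let $0<\delta\le\varepsilon_0n^{-1-\alpha}$. A bounded-error quantum algorithm that finds $x$ with $\|f(x)-x\|\le\delta$, for every nonexpansive $f:B^n\to B^n$, needs at least $c_\alpha n\ln\frac1\delta/\ln n$ evaluations. Indeed, take $\kappa=n^{1+\alpha}$ and $\varepsilon=\kappa\delta$ in (ii), and note that $\|x-x^*\|\le\kappa\|f(x)-x\|$. This extends the bound of [5] for the Euclidean ball to quantum algorithms and to a wider range of $\delta$.

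4. We do not know whether the factor $\ln n$ in (ii) can be removed. It arises because each layer costs of order $n$ evaluations but reduces the scale by a power of $n$. By [14], classical algorithms cannot gain this factor when $\kappa\ge n^2$ and $\varepsilon$ is small. A quantum algorithm attaining our lower bound would therefore be asymptotically faster than every classical one.

5. Near $\kappa=n$ a gap of $O(\ln^2n)$ remains. We have also made no attempt to optimize the constants, and $c_\alpha$ and $\varepsilon_0$ are very small.
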